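\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=52pc,textwidth=35pc]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\ideal}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\codim}{codim}

\title{The size of polynomial equivalence classes of staged trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The staged trees with a given square-free interpolating polynomial can be listed by an algorithm which looks for root florets among the minimal primes of a monomial ideal. We determine how large the output and the search of this algorithm can be. The largest number of staged trees sharing a square-free polynomial with $n$ terms is $\sigma^{n-o(n)}$, where $\sigma=1.6616\ldots$ is Somos's quadratic recurrence constant. When $n$ is a power of two we find the exact maximum, and only the binary independence model attains it. A square-free polynomial in $d$ labels admits at most $3^{d/6}$ root florets, which is sharp when six divides $d$. In contrast, for large $d$ its ideal can have at least $2^d/d^{25}$ minimal primes of which exactly one is a root floret. Once squares are allowed, a class can have at least $n!/12^n$ members.
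\end{abstract}

\section{Introduction}

Staged trees, and the chain event graphs built from them, form a class of discrete graphical models which extends that of Bayesian networks~\cite{SA,CGS}. One model usually has many tree representations, and a causal reading of one of these has to be checked against the others. In~\cite{GS} the representations were organized by means of the \emph{interpolating polynomial} of a tree. G\"orgen, Bigatti, Riccomagno and Smith~\cite{GBRS} then gave an algorithm, \texttt{StagedTrees}, which lists all staged trees with a given square-free interpolating polynomial. It finds $576$ trees for four independent binary variables and $55{,}296$ for four independent ternary variables. These authors suggest informally that more stage structure leads to more representations, so that independence models should be extreme cases.

Later work has produced a criterion for two given trees to be statistically equivalent~\cite{DMS}, a graphical description of equivalence in a subclass~\cite{DS} and score functions designed to respect equivalence~\cite{HSS}. For Bayesian networks the sizes of Markov equivalence classes have been studied in their own right: see for instance~\cite{RSU}. For staged trees, we know of no general result on the size of a polynomial equivalence class beyond the fact that a saturated tree is alone in its class~\cite[Proposition~2]{GBRS}.

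In this paper we prove that independence models are indeed extreme among square-free staged trees. Section~\ref{sect:size} bounds the size of a class in terms of the degrees of the monomials, with all cases of equality, and then in terms of their number $n$. The maximum is $\sigma^{n-o(n)}$ with $\sigma=1.6616\ldots$, and we find it exactly when $n$ is a power of two. We also show that a square-free class has at most $2^c$ members whose model has codimension at most $c$, and that this is sharp for every $c$.

We then turn to two features of the algorithm itself. The first is its restriction of the search for root florets from all $2^d$ sets of labels to the minimal primes of an ideal. Section~\ref{sect:primes} shows that in the worst case this saves only a polynomial factor, although a square-free polynomial never has more than $3^{d/6}$ root florets. The second is its proposed extension to monomials which are not square-free. Section~\ref{sect:squares} shows that the output can then be of factorial size, even if no exponent exceeds two.

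\section{Staged trees and their root florets}\label{sect:trees}

\subsection{Polynomial equivalence classes}

We begin with the notions we need from~\cite{GBRS}. Results of that paper are numbered as in its first arXiv version.

\begin{definition}[Staged trees]
A \emph{labeled event tree} is a finite rooted tree with labeled edges in which every inner vertex has at least two outgoing edges, all with different labels. We call the set of these labels the \emph{floret} of the vertex. The tree is \emph{staged} if any two florets are equal or disjoint. Trees which differ by a label-preserving isomorphism are regarded as the same.
\end{definition}

\begin{definition}[Polynomial equivalence classes]
The \emph{interpolating polynomial} of a labeled event tree is the sum, over its root-to-leaf paths or \emph{atoms}, of the product of the labels along the path. For an integer $b\ge2$, let $\Cl_b(f)$ be the set of staged trees with interpolating polynomial $f$ whose florets all have at least $b$ labels, and let $\Rt_b(f)$ be the set of their root florets. Then $\Cl(f)=\Cl_2(f)$ is the full \emph{polynomial equivalence class} of $f$, and we write $\Rt(f)=\Rt_2(f)$.
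\end{definition}

The tree without edges has polynomial $1$. We call $f$, and any tree with polynomial $f$, \emph{square-free} if every monomial of $f$ is square-free. We identify a square-free monomial with its set of labels. Sums and products indexed by $t$ run over $\supp(f)$, and $f_x$ denotes the partial derivative of $f$ with respect to the label $x$.

\begin{example}[Independence sums]\label{ex:indep}
The model of $k$ independent variables with $b$ levels each has the polynomial
\[
I_{b,k}=\prod_{i=1}^k(x_{i1}+\dots+x_{ib}).
\]
We can take any factor as the root floret and continue separately in each of the $b$ subtrees. This gives $k$ root florets and $g_b(k)$ staged trees, where
\[
g_b(0)=1,\qquad g_b(k)=k\,g_b(k-1)^b,\qquad\text{so that}\qquad g_b(k)^{1/b^k}=\prod_{j=1}^k j^{1/b^j}.
\]
These products increase to a finite limit $\sigma_b$. Here $\sigma=\sigma_2=1.6616\ldots$ is Somos's quadratic recurrence constant; the numbers $g_b(k)$ and $\sigma_b$ are studied in~\cite{SH}.

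An \emph{independence sum of order $b$} is a sum of polynomials on pairwise disjoint sets of labels, each of which is a single label or a copy of $I_{b,k}$ for some $k\ge2$. Suppose the summands of the second kind have degrees $k_1,\dots,k_r$, with $r\geq1$. Choose one of the trees above for each of them, take one edge for each single label, and identify all the roots. This produces $\prod_i k_i$ members of $\Rt_b(f)$ and $\prod_i g_b(k_i)$ members of $\Cl_b(f)$.
\end{example}

In general the trees in a class do not arise by reordering a fixed set of random variables. The florets themselves can change from one tree to the next.

\begin{example}\label{ex:three}
Let $X=x_1+x_2$ and $Y=y_1+y_2$. The polynomial
\[
z_0XY+z_1X+z_2Y\;=\;X(z_0Y+z_1)+z_2Y\;=\;Y(z_0X+z_2)+z_1X
\]
has staged trees with the overlapping root florets $\{z_0,z_1,z_2\}$, $\{x_1,x_2,z_2\}$ and $\{y_1,y_2,z_1\}$.
\end{example}

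\subsection{Sections of a square-free polynomial}

In order to compare different trees we use notions which depend only on the polynomial. Throughout this subsection $f$ is square-free and $\Cl_b(f)\neq\emptyset$.

\begin{definition}[Sections]
A \emph{section} of $f$ is a set of labels of $f$ which contains exactly one label of every monomial. Two distinct labels \emph{meet} if they lie in a common monomial.
\end{definition}

So two labels of one section never meet, and no section properly contains another. The first item below is Proposition~3 and Corollary~2 of~\cite{GBRS}.

\begin{proposition}\label{prop:basic}
Let $\T\in\Cl_b(f)$.
\begin{enumerate}
\item The florets along any root-to-leaf path of $\T$ are pairwise disjoint, and all coefficients of $f$ are one. If $f\ne1$ then the root floret is a section, and the subtree below the root edge labeled $x$ belongs to $\Cl_b(f_x)$.
\item $\sum_t b^{-\deg t}\ge1$.
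\item Every section of $f$ has at least $b$ labels.
\end{enumerate}
\end{proposition}

\begin{proof}
If a floret occurred again below its own edge $x$ then some monomial would be divisible by $x^2$. As $\T$ is staged, the florets along a path are therefore disjoint. The statements about the root follow, and the one about coefficients follows by induction.

For the second item, walk down from the root, choosing each edge uniformly at random. The leaf with monomial $t$ is reached with probability at most $b^{-\deg t}$. For the third, a set of fewer than $b$ labels contains no floret, so some root-to-leaf path avoids it.
\end{proof}

\begin{proposition}[Exchange]\label{prop:exchange}
Let $y$ belong to a member of $\Rt_b(f)$ and let $F$ be a section of $f$ with $y\notin F$. Then the labels of $F$ which meet $y$ form a section of $f_y$, and there are at least $b$ of them.
\end{proposition}

\begin{proof}
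Every monomial containing $y$ has exactly one label in $F$, and this label is not $y$. This proves the first claim. Since $\Cl_b(f_y)\ne\emptyset$, the second follows from Proposition~\ref{prop:basic}.3.
\end{proof}

The next result is our main tool. It says that any family of sections can be split by a set of labels which always occur together.

\begin{proposition}[Splitting]\label{prop:split}
Let $\Fam$ be a family of at least two sections of $f$. Then there is a set $S$ of at least $b$ labels such that every member of $\Fam$ contains $S$ or is disjoint from $S$, and both cases occur.
\end{proposition}

\begin{proof}
Call a label \emph{undecided} if it lies in some but not all members of $\Fam$. Fix $\T\in\Cl_b(f)$ and choose a vertex $v$ of greatest depth whose floret $S$ contains an undecided label $y$. Let $y'\in S$. Take two root-to-leaf paths which leave $v$ along $y$ and along $y'$, with monomials $p\,y\,q$ and $p\,y'q'$. Here $p$ is the part above $v$. Each $F\in\Fam$ has exactly one label in each of the two monomials, so
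\[
|F\cap\{y\}|-|F\cap\{y'\}|=|F\cap q'|-|F\cap q|.
\]
By the choice of $v$, neither $q$ nor $q'$ has an undecided label. So the right hand side does not depend on $F$. The left hand side is non-negative if $y\in F$ and non-positive if $y\notin F$. Both cases occur, so it is always zero. Hence every member of $\Fam$ contains $y'$ if and only if it contains $y$.
\end{proof}

We write $\Fam_1$ for the members of $\Fam$ which contain $S$ and $\Fam_0$ for the others. For the three root florets in Example~\ref{ex:three} we can take $S=\{x_1,x_2\}$.

\section{The size of a square-free equivalence class}\label{sect:size}

\subsection{A bound in terms of degrees}

Our first bound has the shape of Br\'egman's inequality for the permanent~\cite{Bregman}: it is a product of local factors, and it is attained by disjoint unions of complete structures. As in Radhakrishnan's proof of that inequality~\cite{Rad} we use entropy, here through a weighted covering inequality in the spirit of Shearer's lemma~\cite{CGFS}. The facts we need are recalled in the appendix.

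\begin{theorem}\label{thm:degrees}
Let $b\ge2$ and let $f\ne1$ be square-free with $\Cl_b(f)\ne\emptyset$. Then
\begin{equation}\label{eq:degrees}
|\Rt_b(f)|\le\prod_t(\deg t)^{1/b^{\deg t}}
\qquad\text{and}\qquad
|\Cl_b(f)|\le\prod_t g_b(\deg t)^{1/b^{\deg t}}.
\end{equation}
In each of these, equality holds if and only if $f$ is an independence sum of order $b$. In particular, $|\Cl_b(f)|<\sigma_b^{\,n}$ if $f$ has $n$ terms.
\end{theorem}

\begin{proof}
Put $w_t=b^{-\deg t}$. Let $F$ be a random member of $\Rt_b(f)$ with an arbitrary distribution, and let $X_t$ be the unique label in $F\cap t$. We first prove that
\begin{equation}\label{eq:entropy}
H(F)\le\sum_t w_tH(X_t)
\end{equation}
by induction on the number of values of $F$. This is clear if $F$ is constant. Otherwise apply Proposition~\ref{prop:split} to the family of values of $F$, and let $Z$ be the indicator of the event $S\subseteq F$. Then $H(Z)>0$. Let $A$ be the set of monomials containing a label of $S$. As $S$ is part of a root floret, no monomial contains two labels of $S$, and $\Cl_b(f_y)\ne\emptyset$ for all $y\in S$. Applying Proposition~\ref{prop:basic}.2 to each $f_y$ gives
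\begin{equation}\label{eq:W}
W=\sum_{t\in A}w_t=\sum_{y\in S}\,\sum_{t\ni y}w_t\ge\frac{|S|}{b}\ge1.
\end{equation}
If $t$ contains $y\in S$ then $Z=1$ exactly when $X_t=y$. Hence $I(X_t;Z)=H(Z)$ for all $t\in A$. Using the inductive hypothesis for the two conditional distributions of $F$ given $Z$,
\begin{equation}\label{eq:step}
\begin{split}
H(F)=H(Z)+H(F\mid Z)&\le H(Z)+\sum_t w_tH(X_t\mid Z)\\
&=\sum_t w_tH(X_t)-(W-1)H(Z)-\sum_{t\notin A}w_tI(X_t;Z).
\end{split}
\end{equation}
This proves~\eqref{eq:entropy}. Taking $F$ uniform and using $H(X_t)\le\log\deg t$, we obtain the first inequality in~\eqref{eq:degrees}.

The second inequality is trivial for the polynomial $1$, and we prove it by induction on the degree. A tree is determined by its root floret and its subtrees, and every root floret is a section. Therefore
\[
|\Cl_b(f)|\le\sum_{F\in\Rt_b(f)}\,\prod_{x\in F}|\Cl_b(f_x)|
\le|\Rt_b(f)|\prod_t\prod_{j<\deg t}j^{1/b^j}
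\le\prod_t\prod_{j\le\deg t}j^{1/b^j},
\]
as required. This also shows that equality in the second bound forces equality in the first. Independence sums attain both bounds by Example~\ref{ex:indep}; for a sum of single labels all four quantities in~\eqref{eq:degrees} are one.

Suppose now that the first bound is attained. Then a uniform $F$ gives equality in~\eqref{eq:entropy} and every $X_t$ is uniform on $t$. In particular, $X_t$ is constant only if $t$ is a single label. So the following claim completes the proof.

\medskip\noindent
\emph{Claim. Let $F$ have any distribution for which~\eqref{eq:entropy} is an equality and every $X_t$ is constant or uniform on $t$. Then the monomials with non-constant $X_t$ add up to a sum of copies of polynomials $I_{b,k}$ with $k\ge2$, and the labels of each copy occur nowhere else in $f$.}
\medskip

We again use induction on the number of values of $F$, the constant case being trivial. Equality in~\eqref{eq:entropy} has three consequences in~\eqref{eq:step}. First, $W=1$, so $|S|=b$ by~\eqref{eq:W}. Second, $X_t$ is independent of $Z$ for $t\notin A$. Third, \eqref{eq:entropy} is an equality conditionally on $Z=1$. Conditioning on $Z=1$ makes $X_t$ constant for $t\in A$ and leaves the distribution of every other $X_t$ unchanged, so the inductive hypothesis takes care of the monomials outside $A$. It remains to show that $h=\sum_{t\in A}t$ is a copy of some $I_{b,k}$ with $k\geq2$, and that its set of labels $L$ is not used elsewhere.

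For $t\in A$ the variable $X_t$ is not constant, so it is uniform and $\Pr(Z=1)=1/\deg t$. Thus all monomials in $A$ have the same degree $k\ge2$, and $W=1$ gives $|A|=b^k$. Every $x\in L$ has $\Pr(x\in F)=1/k$. If $x\in L\setminus S$ then $x$ meets a label of $S$, so $\Pr(x\in F\mid Z=1)=0$. Hence $X_t$ depends on $Z$ whenever $x\in t$, which forces $t\in A$. So labels of $L$ occur only in $h$.

For each $x\in L$ choose a value of $F$ which contains $x$, and let $B_x$ be its intersection with $L$. Then $|B_x|\ge b$: either this value contains $S$, or Proposition~\ref{prop:exchange} applies to it with any $y\in S$. Moreover, $\Cl_b(f_x)$ contains a tree, all of whose root-to-leaf paths have length $k-1$. So $x$ lies in at least $b^{k-1}$ monomials, and counting incidences between $L$ and $A$ gives $|L|\le kb$.

The tree for $f_x$ uses only labels from $L\setminus B_x$, a set of size at most $(k-1)b$. Yet each of its paths passes $k-1$ disjoint florets of size at least $b$. It follows that $|B_x|=b$ and that the florets along a path partition $L\setminus B_x$ into sets of size $b$. The tree is staged, so this partition is the same for all paths. Thus $f_x$ is a copy of $I_{b,k-1}$ on $L\setminus B_x$, and $x$ meets exactly the labels of $L\setminus B_x$.

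Finally, let $y\in S$, so that $B_y=S$, and let $x\in L\setminus S$. Then $x$ meets all labels of $S$ and all labels of those factors of $f_y$ which do not contain $x$. So $B_x$ is contained in, and hence equal to, the label set of the factor of $f_y$ containing $x$. The factors of $f_y$ therefore do not depend on $y\in S$, and $h=\sum_{y\in S}y f_y$ is a copy of $I_{b,k}$.
\end{proof}

\subsection{A bound in terms of the number of atoms}

Theorem~\ref{thm:degrees} identifies the exponential growth rate of the largest class. It does not identify the maximizer among polynomials with $2^k$ terms, because unbalanced trees have monomials of degree much larger than $k$. For this we need a different count of root florets, in which one subtree at every vertex is not charged.

Let $\ell(n)=1+\lfloor\log_2n\rfloor$ be the number of binary digits of $n$, and let $n_x$ be the number of terms of $f_x$.

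\begin{proposition}\label{prop:greedy}
Let $f$ be square-free, and choose an arbitrary label $x_F$ in every $F\in\Rt(f)$. Then
\[
\sum_{F\in\Rt(f)}\ \prod_{x\in F\setminus\{x_F\}}\frac1{\ell(n_x)}\le1.
\]
\end{proposition}

\begin{proof}
We may assume that $\Rt(f)\ne\emptyset$. List the monomials in order of non-decreasing degree, and run the following random procedure from $G=\emptyset$. If $G\cup\{x\}\in\Rt(f)$ for some label $x$, output one such set and stop. Otherwise take the first monomial disjoint from $G$, add a uniformly chosen label of it to $G$, and repeat. If there is no such monomial, stop without output.

Fix $F\in\Rt(f)$. If $G\subsetneq F$ and $G\cup\{x\}\in\Rt(f)$ then $G\cup\{x\}=F$. For otherwise there is a label $y\in F\setminus(G\cup\{x\})$, and by Proposition~\ref{prop:exchange} it meets two labels of $G\cup\{x\}$. This is impossible because it meets no label of $G$.

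Number the labels $x_1,\dots,x_r$ of $F$ in order of their first appearance in the list, and let $m_j$ be the least degree of a monomial containing $x_j$. Then $m_1\le\dots\le m_r$. From $G=\{x_1,\dots,x_{j-1}\}$ the procedure adds $x_j$ with probability $1/m_j$ if $j<r$, and it outputs $F$ if $j=r$. So $F$ is output with probability at least
\[
\prod_{j<r}\frac1{m_j}\ \ge\prod_{j:\,x_j\ne x_F}\frac1{m_j}.
\]
Proposition~\ref{prop:basic}.2 for $f_{x_j}$ gives $n_{x_j}\ge2^{m_j-1}$, that is $m_j\le\ell(n_{x_j})$. The claim follows because the probabilities of the outputs sum to at most one.
\end{proof}

Define
\[
P(n)=\prod_{i\ge1}\Bigl(1+\frac1i\Bigr)^{\lfloor n/2^i\rfloor}
\qquad\text{and}\qquad U(n)=\frac{P(n)}{\ell(n)}.
\]
From $P(1)=1$ and $P(2^k)=(1+1/k)P(2^{k-1})^2$ we obtain $U(2^k)=g_2(k)$.

\begin{theorem}\label{thm:atoms}
If $f$ is square-free with $n\geq1$ terms then $|\Cl(f)|\le U(n)$. If $n=2^k$ with $k\ge1$ then equality holds if and only if $f$ is a copy of $I_{2,k}$.
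\end{theorem}

\begin{proof}
We use induction on $n$. The cases $n=1,2$ are clear, and we may assume that $\Cl(f)\neq\emptyset$. For $F\in\Rt(f)$ we have $n=\sum_{x\in F}n_x$. Choose $x_F$ so that $m=n_{x_F}$ is the largest summand, and put
\[
e_i=\lfloor n/2^i\rfloor-\sum_{x\in F}\lfloor n_x/2^i\rfloor\qquad\text{for }i\ge1.
\]
All $e_i$ are non-negative, and $e_i\ge1$ for $\ell(m)\le i<\ell(n)$. Hence
\begin{equation}\label{eq:carry}
\frac{P(n)}{\prod_{x\in F}P(n_x)}=\prod_{i\ge1}\Bigl(1+\frac1i\Bigr)^{e_i}\ge\frac{\ell(n)}{\ell(m)}.
\end{equation}
The inductive hypothesis, \eqref{eq:carry} and Proposition~\ref{prop:greedy} give in turn
\[
|\Cl(f)|\le\sum_{F\in\Rt(f)}\,\prod_{x\in F}U(n_x)
\le U(n)\sum_{F\in\Rt(f)}\ \prod_{x\in F\setminus\{x_F\}}\frac1{\ell(n_x)}\le U(n).
\]

Now let $n=2^k$ with $k\ge2$, suppose that equality holds, and fix $F\in\Rt(f)$. Then $|\Cl(f_x)|=U(n_x)$ for all $x\in F$, and~\eqref{eq:carry} is an equality. So $e_i=1$ for $\ell(m)\le i\le k$ and $e_i=0$ otherwise. If $m<2^{k-1}$ we would have $e_{k-1}=2$. Therefore $2^{k-1}\le m<2^k$ and $e_{k-1}=0$, which means that $F$ consists of two labels with $n_x=2^{k-1}$. By induction both polynomials $f_x$ are copies of $I_{2,k-1}$. So $f$ has $2^k$ monomials of degree $k$ and attains the second bound in~\eqref{eq:degrees}. By Theorem~\ref{thm:degrees} it is a copy of $I_{2,k}$. The converse follows from Example~\ref{ex:indep}.
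\end{proof}

\begin{corollary}\label{cor:growth}
Let $M(n)$ be the largest size of $\Cl(f)$ over all square-free $f$ with $n\geq2$ terms. Then
\[
\frac{\sigma^n}{(\ell(n)+1)!}\le M(n)\le\frac{\sigma^n}{\ell(n)}.
\]
\end{corollary}

\begin{proof}
Since $\prod_{i\ge1}(1+1/i)^{1/2^i}=\prod_{j\ge1}j^{1/2^j}=\sigma$, we have $P(n)\le\sigma^n$. This gives the upper bound. By the inequality of arithmetic and geometric means,
\[
\frac{\sigma^{2^k}}{g_2(k)}=\prod_{i\ge1}(k+i)^{1/2^i}\le\sum_{i\ge1}\frac{k+i}{2^i}=k+2.
\]
For the lower bound, write $n$ as a sum of distinct powers $2^k$ and take the independence sum with one summand $I_{2,k}$ for each of them, using a single label when $k=0$. Its class has $\prod_k g_2(k)\ge\sigma^n/\prod_k(k+2)$ members, and the numbers $k+2$ are distinct and at most $\ell(n)+1$.
\end{proof}

\subsection{A bound in terms of codimension}

We next make precise the idea that a large class needs a lot of stage structure. The model of a staged tree $\T$ with $n$ atoms is obtained by evaluating every floret at a positive probability vector. Each label is then a conditional probability and can be recovered from the distribution. So the codimension of the model in the probability simplex is
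\[
\codim\T=n-1-\sum_S(|S|-1),
\]
where $S$ runs over the distinct florets of $\T$: see also~\cite{DG}. It is zero exactly when $\T$ is \emph{saturated}, meaning that no floret is repeated. In the result below every tree is weighted by the codimension of its own model.

\begin{theorem}\label{thm:codim}
If $f$ is square-free then
\[
\sum_{\T\in\Cl(f)}2^{-\codim\T}\le1.
\]
In particular, at most $2^c$ members of $\Cl(f)$ have codimension at most $c$. This number is attained for every integer $c\ge0$.
\end{theorem}

\begin{proof}
The inequality is trivial if $f=1$ or $\Cl(f)=\emptyset$, so we exclude these cases. For a non-empty family $\Fam\subseteq\Rt(f)$ let $V(\Fam)$ be the union of its members. We first show by induction on $|\Fam|$ that
\begin{equation}\label{eq:kraft}
\sum_{F\in\Fam}2^{-|V(\Fam)\setminus F|/2}\le1.
\end{equation}
This is an equality if $|\Fam|=1$. Otherwise split $\Fam$ by Proposition~\ref{prop:split} and fix $y\in S$. The set $V(\Fam_0)$ is disjoint from $S$. The set $V(\Fam_1)$ contains no label meeting $y$, whereas every member of $\Fam_0$ contains two such labels by Proposition~\ref{prop:exchange}. So each of the two sets misses at least two labels of $V(\Fam)$. By induction, each of $\Fam_0$ and $\Fam_1$ contributes at most $1/2$ to~\eqref{eq:kraft}.

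Let $V=V(\Rt(f))$, and let $\T\in\Cl(f)$ have root floret $F$ and subtrees $\T_x$ for $x\in F$. For a floret $S\ne F$ of $\T$, let $r_S\geq1$ be the number of these subtrees in which it occurs. The definition of codimension gives
\[
\codim\T-\sum_{x\in F}\codim\T_x=\sum_{S\ne F}(r_S-1)(|S|-1).
\]
Every label of $V\setminus F$ meets two labels of $F$, so its floret has $r_S\ge2$. As $|S|-1\ge|S|/2$, the right hand side is at least $|V\setminus F|/2$. By induction on the degree and by~\eqref{eq:kraft},
\[
\sum_{\T\in\Cl(f)}2^{-\codim\T}
\le\sum_{F\in\Rt(f)}2^{-|V\setminus F|/2}\prod_{x\in F}\ \sum_{\T'\in\Cl(f_x)}2^{-\codim\T'}\le1.
\]

For $c=0$ the bound is attained by a single floret. For $c\ge1$ take the independence sum of $c$ copies of $I_{2,2}$. Each of its $2^c$ trees has $4c$ atoms, a root floret of size $2c$ and $c$ other florets of size two. So each has codimension $c$.
\end{proof}

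\section{Root florets and minimal primes}\label{sect:primes}

The minimal primes of the square-free monomial ideal $\ideal{\supp(f)}$ are generated by the inclusion-minimal sets of labels which intersect every monomial. Every root floret is such a set~\cite[Theorem~2]{GBRS}, and \texttt{StagedTrees} tries all of them. If $f$ has $d$ labels, the bound given in~\cite{GBRS} for the number of these candidates is $\binom{d}{\lceil d/2\rceil}$. We now compare the number of root florets with the number of candidates.

\subsection{The number of root florets}

Sections are maximal independent sets in the graph which joins two labels when they meet. The theorem of Moon and Moser~\cite{MM}, that a graph on $d$ vertices has at most $3^{d/3}$ maximal independent sets, therefore bounds their number. A branching argument of the kind used for that theorem, combined with Proposition~\ref{prop:split}, halves the exponent for root florets.

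\begin{theorem}\label{thm:roots}
If $f$ is square-free with $d$ labels then $|\Rt(f)|\le3^{d/6}$. This bound is attained whenever $d$ is a positive multiple of six.
\end{theorem}

\begin{proof}
The independence sum of $d/6$ copies of $I_{2,3}$ has $3^{d/6}$ root florets. For the upper bound put $\alpha=3^{1/6}$. We prove by induction on $|\Fam|$ that a family $\Fam\subseteq\Rt(f)$ with $u$ undecided labels has at most $\alpha^u$ members. This is clear if $|\Fam|\le1$.

Otherwise take $S$ from Proposition~\ref{prop:split} and fix $y\in S$. Let $N$ be the set of labels which meet $y$ and lie in some member of $\Fam$. The members of $\Fam_1$ contain $S$ and avoid $N$. So $S$ and $N$ are disjoint sets of undecided labels. By Proposition~\ref{prop:exchange}, the \emph{trace} $F\cap N$ of any $F\in\Fam_0$ is a section of $f_y$ with at least two labels. We distinguish three cases.

First let $|N|\ge5$. At least seven labels cease to be undecided in $\Fam_1$, and at least two in $\Fam_0$. So $|\Fam|\le(\alpha^{-7}+\alpha^{-2})\alpha^u<(0.28+0.70)\alpha^u$.

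Second, suppose that all members of $\Fam_0$ have the same trace. Then no label of $S\cup N$ is undecided in $\Fam_0$ or in $\Fam_1$. So $|\Fam|\le2\alpha^{u-4}<\alpha^u$.

Third, let $|N|\le4$ and suppose that there are at least two traces. Proposition~\ref{prop:split} for $f_y$ splits the traces by a set $S'\subseteq N$ with $|S'|\ge2$. Some trace is disjoint from $S'$ and has at least two labels. Hence $|N|=4$, $|S'|=2$, and $N\setminus S'$ is the only trace disjoint from $S'$. If two traces contained $S'$, then the traces containing $S'$ would in turn be split by a set of at least two labels, which could only be $N\setminus S'$. Then $N$ would be a section of $f_y$ properly containing the section $N\setminus S'$, and this is impossible. So there are exactly two traces. Thus $\Fam$ falls into three subfamilies, in each of which no label of $S\cup N$ is undecided, and $|\Fam|\le3\alpha^{u-6}=\alpha^u$.
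\end{proof}

\subsection{The number of minimal primes}

One might hope that the ideal of a staged tree is special enough for its minimal primes to obey a similar bound. The next construction shows that, on the contrary, the bound of~\cite{GBRS} is best possible up to a polynomial factor.

\begin{theorem}\label{thm:primes}
For all sufficiently large $d$ there is a square-free staged tree with $d$ labels whose interpolating polynomial $f$ has $|\Rt(f)|=1$, while $\ideal{\supp(f)}$ has at least $2^d/d^{25}$ minimal primes.
\end{theorem}

We start from a standard source of hypergraphs with many minimal transversals, namely disjoint unions of complete uniform hypergraphs: compare~\cite{LT}. So we divide the labels into blocks and forbid every set which contains more than half of a block. The difficulty is that a tree needs further labels to steer a path towards each forbidden set, and reserving labels for this purpose is expensive. We therefore let the blocks do the steering for one another.

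\begin{proof}
Let $K$ be large and even. Arrange $48K$ labels in an array with $3K$ rows and $16$ columns, and divide the rows into three groups of $K$. A \emph{block} is the set of $K$ labels in one column of one group, so there are $48$ blocks. Labels in the first eight columns have \emph{type}~$0$ and the others have type~$1$.

Let $Y$ be a subset of the array. A row is \emph{bad} for $Y$ if, for one of the two types, $Y$ contains fewer than two labels of that type from the row. Call $Y$ \emph{typical} if it contains exactly $K/2$ labels of every block and has at most $K/4$ bad rows. For a uniformly random $Y$ the $3K$ rows are bad independently, each with probability at most $2\cdot9/256<1/12$. By Hoeffding's inequality, the probability of more than $K/4$ bad rows is at most $e^{-cK}$ for a constant $c>0$. So the number of typical sets is at least
\begin{equation}\label{eq:typical}
\binom{K}{K/2}^{48}-e^{-cK}2^{48K}=\Omega\bigl(2^{48K}K^{-24}\bigr).
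\end{equation}

Put $R=\lceil\log_3(48K)\rceil$. We construct a random tree, using the array and new labels $u_B$, $v_j$, $z_1$ and $z_2$.
\begin{enumerate}
\item The root floret has one label $u_B$ for each block $B$. Every child of the root has the floret $\{v_1,\dots,v_R\}$.
\item Below each path $u_Bv_j$ there are $K$ complete \emph{steering levels}. The floret of each vertex on these levels is a row of the array. It is chosen uniformly, with fresh randomness, among the rows outside the group of $B$ which have not been used above that vertex.
\item The types along a path through these levels form a word in $\{0,1\}^K$. We read this as the indicator vector of a set $D\subseteq B$ and say that the path \emph{spells} $D$. If $|D|\ne K/2+1$ we attach the floret $\{z_1,z_2\}$ to its end.
\item If $|D|=K/2+1$ we continue the path by edges labeled with the elements of $D$, one after another, ending in a leaf. We give each of these edges fifteen siblings so that its floret is a full row, and attach the floret $\{z_1,z_2\}$ below every sibling.
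\end{enumerate}
The elements of $D$ lie in different rows of the group of $B$. So no floret is repeated along a path, and the tree is staged and square-free. It uses all $48K+R+50$ labels. Let $h$ be its interpolating polynomial.

Fix a typical set $Y$ and let $Y^+$ consist of $Y$ and all labels $u_B$ and $v_j$. Every monomial of $h$ contains $z_1$, or $z_2$, or more than half of a block. So $Y^+$ contains no monomial of $h$. Call $Y$ \emph{tight} if $Y^+\cup\{x\}$ contains a monomial of $h$ for each of the $24K$ array labels $x\notin Y$. We show that this has probability at least $1/2$.

Let $x\notin Y$ lie in the block $B$ and put $D=(Y\cap B)\cup\{x\}$. It is enough to find, below some $u_Bv_j$, a steering path with labels in $Y$ which spells $D$. Say that a vertex reached after $i$ steering edges \emph{fails} if no path with labels in $Y$ continues from it with the last $K-i$ letters of the word for $D$. We claim that, whatever rows were used above it, a vertex fails with probability at most $1/3$. For $i=K$ it never fails. For $i<K$ more than $K$ rows are available, so its row is bad with probability $\beta\le1/4$. If the row is not bad then at least two children are reached by labels of $Y$ of the required type, and their subtrees are grown independently. By downward induction on $i$, the vertex fails with probability at most $\beta+(1-\beta)/9\le1/3$.

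The subtrees for $j=1,\dots,R$ are independent, so they all fail with probability at most $3^{-R}\le1/(48K)$. A union bound over $x$ shows that $Y$ is tight with probability at least $1/2$. We can thus fix a tree for which at least half of the typical sets are tight.

For each tight $Y$, extend $Y^+$ to a maximal set of labels containing no monomial of $h$. This set intersects the array exactly in $Y$, and its complement generates a minimal prime of $\ideal{\supp(h)}$. Different tight sets therefore give different minimal primes.

Given $d$, choose the largest even $K$ for which $m=d-(48K+R+51)$ is positive. Then $m\le97$. With new labels $w_0,\dots,w_m$, put
\[
f=w_0h+w_1+\dots+w_m.
\]
This is the polynomial of a square-free staged tree with $d$ labels. Adjoining $w_1,\dots,w_m$ to a minimal prime for $h$ gives a minimal prime for $f$. By~\eqref{eq:typical} there are $\Omega(2^{d-R}d^{-24})$ of these. Since $2^R=O(d^{\log_32})$ and $\log_32<1$, this exceeds $2^d/d^{25}$ for large $d$.

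Finally, if $x$ is a label of $h$ then $\{w_0\}$ is a section of $f_x$. So $\Cl(f_x)=\emptyset$ by Proposition~\ref{prop:basic}.3, and $x$ lies in no root floret. Hence $\{w_0,\dots,w_m\}$ is the only member of $\Rt(f)$.
\end{proof}

\begin{remark}
The polynomial above is long: it has $2^{d/12}$ terms up to a factor polynomial in $d$. Short polynomials can also have exponentially many minimal primes, at a smaller rate. For instance, $\sum_{i=1}^m x_i(y_i+z_i)$ with $m\geq2$ belongs to a saturated tree, so its class has one member, but its ideal has $2^m$ minimal primes.
\end{remark}

\section{Beyond square-free staged trees}\label{sect:squares}

Two extensions of \texttt{StagedTrees} are proposed in~\cite[Section~4.3]{GBRS}: to monomials which are not square-free, and to trees which are not staged. Each of them changes the worst-case size of the output from exponential to factorial.

\begin{theorem}\label{thm:squares}
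Let $n\ge2$.
\begin{enumerate}
\item Some polynomial with $n$ terms, all coefficients one and all exponents at most two is the interpolating polynomial of at least $n!/12^n$ staged trees.
\item Some square-free polynomial with $n$ terms and all coefficients one is the interpolating polynomial of at least $n!/12^n$ labeled event trees.
\item A polynomial whose coefficients sum to $n$ is the interpolating polynomial of at most $16^n\,n!$ labeled event trees.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $h_0=1$ and
\begin{equation}\label{eq:hk}
h_k=x_k(x_k+y_kh_{k-1})+y_k(y_k+x_kh_{k-1})=x_k^2+y_k^2+2x_ky_kh_{k-1}.
\end{equation}
The bracketing describes a staged tree with florets $\{x_i,y_i\}$. The polynomial $h_k$ has one monomial with coefficient $2^k$, and two monomials with coefficient $2^i$ for each $i=0,\dots,k-1$. So the tree has $3\cdot2^k-2$ leaves. Choose $k\geq0$ such that $n_0=6\cdot2^k-4$ satisfies $n_0\le n<12\cdot2^k-4$.

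For each monomial $s$ of $h_k$, with coefficient $c_s$, take $2c_s$ new labels. Distribute them in pairs over the $c_s$ leaves with monomial $s$, and attach each pair to its leaf as a floret. This can be done in $2^{-n_0/2}\prod_s(2c_s)!$ ways. Every leaf of the tree~\eqref{eq:hk} is determined by the sequence of labels leading to it, so all these choices give different staged trees. They share one polynomial with $n_0$ terms.

The numbers $c_s/(3\cdot2^k)$ sum to less than one. So the multinomial theorem gives
\[
\frac{\prod_s(2c_s)!}{n_0!}\ge\prod_s\Bigl(\frac{c_s}{3\cdot2^k}\Bigr)^{2c_s}
=3^{-n_0}\,2^{-4\sum_{i<k}(k-i)2^i}\ge3^{-n_0}\,2^{-4n_0/3},
\]
because $\sum_{i<k}(k-i)2^i=2^{k+1}-k-2\le n_0/3$. Since $3\cdot2^{11/6}<12$, we have at least $n_0!/12^{n_0}$ trees.

Now take $n-n_0$ further labels, and add each to any one of the $2^k$ florets attached to the monomial with coefficient $2^k$. The resulting polynomial has $n$ terms and does not depend on the choices. The number of trees is multiplied by $2^{k(n-n_0)}\ge(n/12)^{n-n_0}$, so it is at least $n!/12^n$.

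2. Replace~\eqref{eq:hk} by $h_k=x_k(z_k+y_kh_{k-1})+y_k(z_k+x_kh_{k-1})$. This describes a square-free labeled event tree whose polynomial has the same coefficients, so the same count applies.

3. A labeled event tree with $n$ leaves has at most $2n-2$ edges. There are at most $4^e$ rooted trees with $e$ edges, so there are at most $16^n$ possible shapes. The monomials can be assigned to the leaves of a shape in at most $n!$ ways. This assignment determines all labels. Indeed, sibling edges have different labels, so the product of the labels leading to an inner vertex is the greatest common divisor of the corresponding products for its children.
\end{proof}

\section{Discussion of the algorithm}

We close by collecting what these results say about \texttt{StagedTrees} and its possible successors.

First, the two test cases of~\cite{GBRS} are exact worst cases for the size of the output. By Theorem~\ref{thm:atoms}, no square-free polynomial with $16$ terms has more than $g_2(4)=576$ staged trees, and only $I_{2,4}$ has that many. By Theorem~\ref{thm:degrees}, no square-free polynomial with $81$ terms and degree at most four has more than $g_3(4)=55{,}296$ staged trees whose florets all have at least three labels, and only $I_{3,4}$ has that many.

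Second, any algorithm which lists a square-free class needs $\sigma^{n-o(n)}$ steps on some inputs with $n$ terms, and no such class has more than $\sigma^n$ members. With squares, at least $n!/12^n$ steps can be needed. So the restriction to square-free monomials changes the order of growth of the problem.

Third, the search for root florets leaves exponential room for improvement as a function of the number of labels. Any correct list of candidates must have $3^{d/6}\approx1.2009^d$ entries on some square-free inputs, and a longer list is never necessary. The list of minimal primes can have $2^d/d^{25}$ entries or more. We have not tried to optimize the exponent $25$.

We have not determined $M(n)$ exactly for general $n$. The two bounds in Corollary~\ref{cor:growth} differ by a factor $n^{O(\log\log n)}$, and it would be interesting to know how the true value depends on the binary expansion of $n$.

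\appendix
\section*{Appendix}

\subsection*{Entropy and a tail bound}

For a random variable $X$ with finitely many values, the \textbf{entropy} is $H(X)=-\sum_x\Pr(X=x)\log\Pr(X=x)$. If $X$ takes values in a set of size $m$ then $H(X)\le\log m$, with equality exactly when $X$ is uniform on that set. The \textbf{conditional entropy} $H(X\mid Z)$ is the average over $Z$ of the entropy of the conditional distribution of $X$. The \textbf{mutual information} $I(X;Z)=H(X)-H(X\mid Z)$ is non-negative and vanishes exactly when $X$ and $Z$ are independent. If $Z$ is a function of $X$ then $I(X;Z)=H(Z)$. See~\cite[Chapter~2]{CT}.

\textbf{Hoeffding's inequality}~\cite{Hoeffding} implies that, among $m$ independent events of probability at most $p$ each, at least $(p+\varepsilon)m$ occur with probability at most $e^{-2\varepsilon^2m}$, for every $\varepsilon>0$.

\end{document}
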